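# Limits on Exact Formulations and Algorithms for s-Club Interdiction in Networks of Small Treewidth

Claude

*Autonomous unpublished manuscript*

In $s$-club interdiction, a defender deletes vertices, at a penalty of $\alpha$ each, to shrink the largest vertex subset that induces a subgraph of diameter at most $s$. Daemi, Borrero, and Balasundaram found facets of the associated convex hull and designed a branch-and-cut algorithm. We determine how far exact descriptions and algorithms can be improved on $n$-vertex graphs of treewidth $k$, for every fixed $s\ge2$ and rational $\alpha>0$. Let $c_s=\lfloor s/2\rfloor+2$ if $s\equiv3\pmod 4$, and $c_s=\lfloor s/2\rfloor+1$ otherwise. For large $k$, the smallest linear description of the convex hull, with auxiliary variables allowed, has worst-case size

$$n^{2^{(c_s+o(1))^k}}.$$

Under the Exponential Time Hypothesis, the same expression gives the optimal running time. The problem is NP-hard already at treewidth $(1+o(1))\log_{c_s}\log n$, and under that hypothesis the leading constant cannot be lowered. For $s=2$, it is NP-complete on a class of graphs in which a maximum 2-club can be found in polynomial time after any deletion.

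*Key words:* network interdiction, clubs, extended formulations, treewidth

## 1. Motivation

Daemi et al. (2022) model the disruption of a malicious online community as the deletion of vertices from low-diameter clusters. They derive facets from cliques, and from stars around a vertex or an edge with independent neighbors. Their algorithm alternates between a master relaxation and a separation step that finds a largest surviving cluster. They close by asking for stronger relaxations and faster separation.

A natural way forward is to pass from one or two central vertices to $k$ of them, surrounded by a simple periphery. Such networks have small treewidth. For clique interdiction (Furini et al. 2019) they pose little difficulty, because every clique lies in one bag of a tree decomposition. One might hope that $s$-clubs also admit a complete linear description of moderate size there, or at least that fast separation leads to a fast algorithm.

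This article shows that both hopes fail. A description of polynomial size exists for each fixed $k$, but the *degree* of the polynomial must be doubly exponential in $k$. We determine the base of the inner exponential for every $s\ge2$.

### 1.1. Background and Notations

Let $G=(V,E)$ be a graph with $n\ge2$ vertices, and write $G\setminus T$ for $G[V\setminus T]$. A set $S\subseteq V$ is an *$s$-club* if any two of its vertices are within distance $s$ in $G[S]$. The empty set counts as an $s$-club, and $\bar\omega_s(G)$ is the largest cardinality of one. We write $[m]=\{1,\dots,m\}$ and $x(V)=\sum_{v\in V}x_v$. Logarithms without a subscript are binary.

The *extension complexity* $\operatorname{xc}(P)$ of a polyhedron $P$ is the least number of inequalities in a linear system whose solution set maps affinely onto $P$. It does not increase on passing to a face or an affine image. The Exponential Time Hypothesis (ETH) implies that 3-SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

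The closest earlier results concern the problem without interdiction. Hartung et al. (2015a) find a maximum 2-club in time $2^{O(2^k)}n^{O(1)}$ at treewidth $k$, and Hartung et al. (2015b) study other structural parameters. We know of no earlier lower bound in terms of treewidth for $s$-club interdiction.

For other problems, Faenza et al. (2022) show that formulations can need size exponential in the treewidth. Under the ETH, Marx and Mitsou (2016) prove double- and triple-exponential time bounds for choosability problems, and Foucaud et al. (2024) prove double-exponential ones for metric problems. In those results the tower multiplies a fixed polynomial in $n$. Here it appears in the exponent of $n$.

### 1.2. Problem Statement

Fix an integer $s\ge2$ and a rational $\alpha>0$. Hidden constants may depend on both. The interdiction problem is to compute

$$z_{s,\alpha}(G)=\min_{T\subseteq V}\{\bar\omega_s(G\setminus T)+\alpha|T|\}.\tag{1}$$

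With $T^x=\{v\mid x_v=1\}$, its convex hull is

$$\mathcal P(G)=\operatorname{conv}\{(\theta,x)\in\mathbb R\times\{0,1\}^V\mid\theta\ge\bar\omega_s(G\setminus T^x)\}.\tag{2}$$

**Remark 1.** The set (2) is the hull of Formulation (3) of Daemi et al. (2022), and their algorithm enforces its defining condition. Their Formulation (14), as printed, can admit more points. On a star it allows $\theta=0$ when only the center is deleted. We therefore work with (2) throughout.

Let $R\ge1$ be the largest integer satisfying

$$R+2\lceil R/2\rceil\le s+1,\tag{3}$$

and put

$$c=c_s=R+1,\qquad t=\lceil R/2\rceil,\qquad r=\lfloor s/2\rfloor.$$

This is the constant $c_s$ of the abstract. For $s=2,\dots,10$ it equals $2,3,3,3,4,5,5,5,6$.

### 1.3. Our Contributions

(a) We represent the solutions of any nonnegative integer system of $m$ equations in binary variables as a projected face of $\mathcal P(G)$. The graph $G$ has pseudopolynomial size and treewidth only $(1+o(1))\log_c\log m$.

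(b) For large treewidth $k$, we deduce a lower bound of $n^{2^{\Omega(c^k/\sqrt k)}}$. It is unconditional for extension complexity and assumes the ETH for running time. We also prove NP-hardness at treewidth $(1+o(1))\log_c\log n$.

(c) We give a formulation and an algorithm that match these bounds up to a factor polynomial in $k$ in the top exponent. For $s=2$ the factor is a constant.

Sections 2 and 3 build the graphs, and Section 4 derives the lower bounds. Section 5 presents the upper bounds, and Section 6 concludes. All proofs are in Appendix A.

## 2. Enforcing Distances Between Selected Pairs

An $s$-club constrains every pair of its vertices. Our first step removes most of these constraints at a constant cost in treewidth.

We use eight colors. Six of them form three *opposed pairs*. The other two, *plain* and *ballast*, are opposed to nothing. Let $B$ be a vertex-colored graph in which no edge joins opposed colors.

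**Definition 1.** A set $U\subseteq V(B)$ is *admissible* if any two of its vertices with opposed colors are within distance $s$ in $B[U]$.

The *completion* $\widehat B$ is obtained by first adding new vertices called *centers*.

- If $s$ is odd, each color is served by one center of its own. Two centers are adjacent unless their colors are opposed.
- If $s$ is even, each of the 25 pairs of distinct non-opposed colors has a center that serves both colors. All centers are adjacent.

Then each vertex of $B$ is joined to each center serving its color by a new path of length $r$, called a *tether*. Let $Z=V(\widehat B)\setminus V(B)$.

**Lemma 1.** *For every $T\subseteq V(B)$,*

$$\bar\omega_s(\widehat B\setminus T)=|Z|+\max\{|U|\mid U\subseteq V(B)\setminus T\text{ is admissible}\}.$$

## 3. Exploiting the Lack of Heredity in s-Clubs

The construction gains two exponentials. First, $k$ vertices distinguish about $c^k/\sqrt k$ distance vectors. This extends the Sperner-family encoding of Foucaud et al. (2024) to a larger alphabet. Second, a club chooses among exponentially many *sets* of these vectors, and each set is charged a different linear function of the deletions.

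The second step uses the fact that deleting one vertex can expel others from a club. Hartung et al. (2015b) also use this effect, together with large anchor classes that force a vertex into the club.

### 3.1. Encoding Many Linear Functions

Let $h\ge1$, and call the elements of $[h]\times\{0,1\}$ *codes*. Suppose the codes $\ell$ are assigned distinct vectors $\rho^\ell\in\{0,\dots,R\}^k$, all with the same coordinate sum. A *transversal* is a set of codes containing exactly one of $(j,0)$ and $(j,1)$ for each $j\in[h]$.

Let $\Pi=\{p_{ij}\mid i\in[N],\ j\in\{0,1,2\}\}$ be a set of *selectors*. To each of the $2^h$ transversals $\tau$ we assign a function

$$\operatorname{load}_\tau(T)=e_\tau+\sum_{p\in T}w_{\tau p}\qquad(T\subseteq\Pi)$$

with nonnegative integer coefficients. Let the integer $\lambda\ge1$ bound all loads from above.

The graph $B$ has the following *nodes*.

- The selectors, *portals* $y_1,\dots,y_k$, and a *root* $v_0$.
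- *Clients*, each labeled by a set of codes. For each transversal $\tau$, there are $e_\tau$ clients with label $\tau$ and no selector, and $w_{\tau p}$ clients with label $\tau$ and selector $p$ for each $p\in\Pi$. For each $j\in[h]$, there are $2\lambda$ clients with label $\{(j,0),(j,1)\}$ and no selector.
- *Relays*. Each client owns one relay of code $\ell$ for each $\ell$ in its label. Let $m_\ell$ be the total number of relays of code $\ell$.
- *Probes*, $m_\ell+\lambda$ of each code $\ell$.
- $K+\lambda$ *near anchors* and $K+\lambda$ *far anchors*, where $K=\lambda h+\sum_\ell m_\ell$.
- Any number of isolated *ballast* nodes.

Nodes are joined by internally disjoint paths, called *links*, as listed in Table 1.

**Table 1. The links of $B$.**

| Ends of the link | Length |
|---|---|
| Any two of $p_{i0},p_{i1},p_{i2}$ | $1$ |
| A selector and $v_0$ | $s-1$ |
| A client and its selector, if any | $1$ |
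| A client and a relay it owns | $t$ |
| A relay and $v_0$ | $s-t$ |
| A relay of code $\ell$ and $y_j$ | $t+\rho^\ell_j$ |
| A probe of code $\ell$ and $y_j$ | $s+1-t-\rho^\ell_j$ |
| A near anchor and $v_0$ | $1$ |
| A far anchor and $v_0$ | $s-1$ |

The opposed pairs of colors are probe and relay, client and root, and near and far anchor. Selectors, portals, and interior vertices of links are plain. No edge joins opposed colors, so $\widehat B$ is defined.

**Proposition 1.** *For every $T\subseteq\Pi$,*

$$\bar\omega_s(\widehat B\setminus T)=|V(\widehat B)|-|T|-K-\min_\tau\operatorname{load}_\tau(T).$$

### 3.2. Facial Structure of the Convex Hull

In problem (1) every vertex has the same price, so the defender could simply delete the root or the centers. We prevent this by attaching gadgets that use up every affordable deletion. The result encodes equations in unary, as Ganian et al. (2021) do for bounded-degree vertex deletion. Our encoding needs only about $\log_c\log m$ portals for $m$ equations.

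**Theorem 1.** *There is a constant $d$ with the following property. Let $A\in\mathbb Z_+^{m\times N}$ and $\beta\in\mathbb Z_+^m$, with $m,N\ge1$. Let the integer $W\ge1$ bound the row sums of $A$ and the entries of $\beta$, and let $k$ be a positive integer with*

$$c^{k-1}/\sqrt k\ \ge\ 8\lceil\log(2m)\rceil.\tag{4}$$

*In time polynomial in $mNW$, one can construct an integer $\theta^*$ and a graph $G$ of treewidth at most $k+28$, with $N\le n\le(2mNW)^d$, such that*

$$\theta+\alpha x(V)\ge\theta^*+\alpha N\tag{5}$$

*is valid for $\mathcal P(G)$. The possibly empty face induced by (5) has a coordinate projection equal to* $\operatorname{conv}\{\xi\in\{0,1\}^N\mid A\xi=\beta\}$.

**Remark 2.** These graphs have the shape discussed in Section 1. Removing at most $k+26$ vertices leaves components of treewidth at most two in which every path has length $O(s)$.

## 4. Lower Bounds for Formulations and Algorithms

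We apply Theorem 1 to a system that encodes the correlation polytope. Fiorini et al. (2015) proved that this polytope has exponential extension complexity. We group its coordinates into blocks, following Gajarský et al. (2018).

**Theorem 2.** *There is a constant $\gamma>0$ such that, for every sufficiently large $k$, infinitely many graphs $G$ of treewidth at most $k$ satisfy*

$$\operatorname{xc}(\mathcal P(G))\ge n^{2^{\gamma c^k/\sqrt k}}.$$

Any completion of the known facet families to a full description must therefore be at least this large, even if it uses auxiliary variables.

The same system also encodes the clique problem. For large $n$, define

$$\kappa(n)=\log_c\log n+\tfrac12\log_c\log\log n.$$

**Theorem 3.** *(i) Assuming the ETH, there is a constant $\gamma>0$ such that no algorithm solves (1) on graphs of treewidth at most $k$ in time $f(k)\,n^{O(2^{\gamma c^k/\sqrt k})}$, for any computable $f$.*

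*(ii) Problem (1) is NP-hard on graphs of treewidth at most $\kappa(n)$.*

## 5. Matching the Lower Bounds

Distances to a separator can take $s$ values, so one might expect the base to be $s$ rather than $c$. The triangle inequality prevents this. A vertex close to two separator vertices makes them close to each other, which restricts all other distance vectors.

Let $C_s$ be a sufficiently large constant, and for $k\ge1$ put

$$\Phi(k)=\begin{cases}2^{C_2\,2^k/\sqrt k},&s=2,\\[2pt] 2^{C_s\,c^k k^{C_s}},&s\ge3.\end{cases}$$

**Definition 2.** For a metric $\delta$ on a finite set $Y$, let

$$\mathcal K(\delta)=\{u\in[s]^Y\mid |u_y-u_{y'}|\le\delta(y,y')\le u_y+u_{y'}\ \ \forall y,y'\in Y\}.$$

Vectors $u$ and $v$ *clash* if $u_y+v_y>s$ for all $y\in Y$. For $\mathcal U\subseteq\mathcal K(\delta)$, let $\Gamma(\mathcal U)$ be the set of vectors in $\mathcal K(\delta)$ that clash with some member of $\mathcal U$.

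The proof of the next lemma ends with a standard induction for multivalued shattering (cf. Steele 1978, Füredi and Sali 2012).

**Lemma 2.** *If $|Y|\le k+1$, the number of distinct sets $\Gamma(\mathcal U)$ is at most $2^{c^k(k+1)^{O(1)}}$. For $s=2$, it is at most $2^{O(2^k/\sqrt k)}$.*

For $X\subseteq V$, let $\partial X$ be the set of vertices outside $X$ with a neighbor in $X$.

**Lemma 3.** *Suppose $|\partial X|\le k+1$. Each $S\subseteq X$ can be assigned a set $\Sigma(S)$ of states, computable in time $(n\Phi(k))^{O(1)}$, so that at most $\Phi(k)$ states occur in total and the following holds. If $S'\subseteq V\setminus X$ and $S\cup S'$ is an $s$-club, then there is $\sigma\in\Sigma(S)$ such that $S_0\cup S'$ is an $s$-club for every $S_0\subseteq X$ with $\sigma\in\Sigma(S_0)$.*

A deletion set is now summarized by one cardinality per state. The resulting dynamic program yields a formulation in the manner of Martin et al. (1990).

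**Theorem 4.** *Let $G$ have treewidth at most $k$.*

*(i) For any $T\subseteq V$, a maximum $s$-club of $G\setminus T$ can be found in time $(n\Phi(k))^{O(1)}$.*

*(ii) Problem (1) can be solved in time $n^{O(\Phi(k))}$.*

*(iii) $\operatorname{xc}(\mathcal P(G))\le n^{O(\Phi(k))}$.*

**Corollary 1.** *(i) For fixed $\varepsilon>0$, problem (1) can be solved in time $2^{n^{o(1)}}$ at treewidth at most $(1-\varepsilon)\log_c\log n$. For $s=2$, this holds at treewidth at most $\kappa(n)-w(n)$ whenever $w(n)\to\infty$. Under the ETH, neither restriction is NP-hard.*

*(ii) Let $s=2$. On graphs of treewidth at most $\kappa(n)$, a maximum 2-club of any $G\setminus T$ can be found in time polynomial in $n$, while the decision version of (1) is NP-complete.*

## 6. Conclusions

On graphs of treewidth $k$, the convex hull of $s$-club interdiction has polynomial-size descriptions, and the best possible degree is $2^{(c_s+o(1))^k}$. Under the ETH, the same holds for exact algorithms. Already for $s=2$, an efficient solver for the maximum club subproblem does not make interdiction tractable unless P = NP.

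These are worst-case statements about exact descriptions and exact solutions. They do not exclude relaxations that perform well in practice. For $s\ge3$, a factor polynomial in $k$ remains between the top exponents of our bounds.

## Appendix A: Proofs of Technical Results

### A.1. Proof of Lemma 1

Let $U$ be admissible. We show that $U\cup Z$ is an $s$-club. Within this set, every vertex of $Z$ is at distance at most $r-1$ from a center, and every vertex of $U$ is at distance at most $r$ from one. Any two centers are within distance $s+1-2r$. Hence each vertex of $Z$ is within distance $s$ of all other vertices.

Two vertices of $U$ whose colors are not opposed have tethers to a common center if $s$ is even, and to equal or adjacent centers if $s$ is odd. Opposed pairs are within distance $s$ by admissibility. This proves "$\ge$".

For "$\le$", it suffices to show that a path of length at most $s$ between vertices $u,v$ of opposed colors avoids $Z$. Suppose it does not. It first leaves $B$ along a whole tether from some $u'$ to a center $o$. It last returns along another tether from a center $o'$ to some $v'$. These tethers use $2r$ edges.

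If $s$ is even, no edge remains. Then $u=u'$, $v=v'$, and $o=o'$ serves two opposed colors, which is impossible.

If $s$ is odd, at most one edge remains. If $u=u'$ and $v=v'$, then $o$ and $o'$ are equal or adjacent, which is impossible. Otherwise $o=o'$, so $u'$ and $v'$ have the same color. The remaining edge, $uu'$ or $v'v$, then joins opposed colors in $B$, a contradiction. □

### A.2. Proof of Proposition 1

We first show that a probe and a relay of the same code $\ell$ are at distance more than $s$ in $B$. By (3), every link ending at a probe or a relay has length at least $t$. No link has both ends among the probes and relays.

A path from the probe to the relay is a sequence of links, the first of which ends at a portal $y_j$. If the second link ends at the target, the length is

$$(s+1-t-\rho^\ell_j)+(t+\rho^\ell_j)=s+1.$$

Otherwise the second link ends at another probe or relay. The second, third, and last links are then distinct, and each has length at least $t$. The total length is at least $(s+1-t-R)+3t\ge s+1$, because $2t\ge R$.

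By Lemma 1, it remains to prove that the least number of vertices of $V(B)\setminus T$ omitted by an admissible subset is $K+\min_\tau\operatorname{load}_\tau(T)$. Call a client *exposed* if it has no selector or its selector lies in $T$. Exactly $\operatorname{load}_\tau(T)$ clients with label $\tau$ are exposed.

*Upper bound.* Given $\tau$, omit the relays with codes in $\tau$, the probes with codes outside $\tau$, and the exposed clients with label $\tau$. This omits $K+\operatorname{load}_\tau(T)$ vertices. We check the three kinds of opposed pairs.

- A remaining probe and a remaining relay have different codes $\ell$ and $\ell'$. Their vectors are distinct and have equal sums, so $\rho^{\ell'}_j<\rho^\ell_j$ for some $j$. The path through $y_j$ has length at most $s$.
- A remaining client has a surviving selector or a relay with code outside $\tau$. Either gives a path of length $s$ to $v_0$.
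- A near and a far anchor are joined through $v_0$ by a path of length $s$.

*Lower bound.* Let $U\subseteq V(B)\setminus T$ be admissible. If it omits all near anchors or all far anchors, it omits at least $K+\lambda$ vertices, which suffices. Otherwise $v_0\in U$, since $v_0$ separates the two anchor classes.

Let $J$ be the set of codes with no relay in $U$. All probes with codes outside $J$ are omitted, by the distance bound above. An exposed client whose label is contained in $J$ cannot reach $v_0$, so it is omitted too. The number of omitted vertices is therefore at least

$$\sum_\ell m_\ell+\lambda(2h-|J|)+2\lambda\,\bigl|\{j\mid(j,0),(j,1)\in J\}\bigr|+\sum_{\tau\subseteq J}\operatorname{load}_\tau(T).$$

An index $j$ contributes $\lambda$ to the two middle terms if exactly one of its codes is in $J$, and $2\lambda$ otherwise. If $J$ is a transversal, the total is $K+\operatorname{load}_J(T)$. If not, it is at least $K+\lambda$. □

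### A.3. Proof of Theorem 1

*Codes.* Put $h=\lceil\log(2m)\rceil$. The coordinate sum of a uniformly random vector in $\{0,\dots,R\}^k$ has variance at most $kR^2/4$. By Chebyshev's inequality, at least three quarters of the vectors have their sum within $R\sqrt k$ of the mean. This range contains at most $3R\sqrt k$ integers. Hence some sum is shared by at least $c^k/(4R\sqrt k)$ vectors, which is at least $2h$ by (4).

We use the least dimension $k'\le k$ in which $2h$ vectors of equal sum exist. Unit vectors show that $k'\le2h$, so the vectors can be found in time polynomial in $m$.

*Loads.* Put $\Lambda=3Nr$ and $\lambda=2\Lambda W$. To each row $a$ of the system assign two transversals of its own, with loads

$$\Lambda\Bigl(W-\beta_a+\sum_{i:\,p_{i1}\in T}A_{ai}\Bigr)\quad\text{and}\quad\Lambda\Bigl(W+\beta_a-\sum_{i=1}^NA_{ai}+\sum_{i:\,p_{i0}\in T}A_{ai}\Bigr).\tag{6}$$

Give every other transversal the constant load $\Lambda W$. All constant terms are nonnegative, and all loads are multiples of $\Lambda$ not exceeding $\lambda$.

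*Ballast.* Form $B$, with $k'$ portals, and its completion $\widehat B$. Let $L$ consist of the ballast nodes and the interior vertices of their tethers. The number $n_0=|V(\widehat B)\setminus L|$ does not depend on how many ballast nodes there are. Take

$$N+K+\Lambda W+\lceil2\alpha N\rceil+3(n_0+\Lambda+2)$$

ballast nodes, and set

$$\theta^*=|V(\widehat B)|-N-K-\Lambda W+\Lambda-1,\qquad M=\Bigl\lfloor\frac{\theta^*+\alpha N}{3}\Bigr\rfloor+1.$$

Then $\theta^*\ge2\alpha N+3(n_0+\Lambda+2)$, and consequently

$$3M>\theta^*+\alpha N,\qquad 2M+n_0+\Lambda\le\theta^*.\tag{7}$$

*Gadgets.* For each $i\in[N]$ and each $j$ modulo 3, attach a *broom* to $\widehat B$. Its layer 0, the *base*, is $\{p_{ij}\}$ if $s$ is odd and $\{p_{ij},p_{i,j+1}\}$ if $s$ is even. Each of layers $1,\dots,r-1$ is one new *handle* vertex. Layer $r$, the *head*, consists of $M$ new vertices. Consecutive layers are completely joined. There are fewer than $\Lambda$ handle vertices in total.

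Let $Q_i$ consist of the triangle $p_{i0}p_{i1}p_{i2}$ and its three brooms. Any two of the three bases intersect if $s$ is even and are adjacent if $s$ is odd. Hence $Q_i$ is an $s$-club with more than $3M$ vertices.

Finally, add $\lfloor\theta^*/\alpha\rfloor+N+1$ separate stars with $\theta^*$ vertices each. This completes $G$. Its size and construction time are polynomial in $mNW$.

*Treewidth.* Delete the portals, the root, and the centers, which are at most $k+26$ vertices. Each remaining component is a tree, or a gadget $Q_i$ with trees attached. Such components have treewidth at most two, and their paths have length $O(s)$. Thus $G$ has treewidth at most $k+28$.

*Cheap deletion sets give solutions.* Suppose

$$\bar\omega_s(G\setminus T)+\alpha|T|\le\theta^*+\alpha N.$$

Then $T$ misses one of the stars, so $\bar\omega_s(G\setminus T)\ge\theta^*$ and $|T|\le N$. By (7), $T$ meets each of the disjoint sets $Q_i$. Hence $T$ consists of exactly one vertex from each $Q_i$, and $\bar\omega_s(G\setminus T)=\theta^*$. In particular, (5) is valid.

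Put $T'=T\cap\Pi$. If some load of $T'$ were less than $\Lambda W$, it would be at most $\Lambda W-\Lambda$. Proposition 1 would then give an $s$-club of size at least $\theta^*+1$ in $\widehat B\setminus T'$, an induced subgraph of $G\setminus T$. So all loads are at least $\Lambda W$.

Let $\xi_i$ indicate whether $p_{i1}\in T$, and let $\xi'_i$ indicate whether $p_{i0}\in T$. Then $\xi'\le\mathbf 1-\xi$, and (6) gives

$$A\xi\ge\beta,\qquad A(\mathbf 1-\xi)\ge A\xi'\ge A\mathbf 1-\beta.$$

Therefore $A\xi=\beta$.

*Solutions give cheap deletion sets.* Let $A\xi=\beta$ with $\xi$ binary, and put $T=\{p_{i,\xi_i}\mid i\in[N]\}$. All loads equal $\Lambda W$. We show that every $s$-club $S$ of $G\setminus T$ has at most $\theta^*$ vertices. This is clear if $S$ lies in one of the added stars, so assume it avoids them.

Suppose $S$ contains no head vertex. Every base is a clique, so a shortest path in $G[S]$ between vertices of $\widehat B$ stays in $\widehat B$. Thus $S\cap V(\widehat B)$ is an $s$-club. By Proposition 1 it has at most $\theta^*-\Lambda+1$ vertices, and the handles add at most $\Lambda-1$.

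Suppose instead that $S$ contains a head vertex of $Q_i$. Three restrictions follow.

1. *$S$ contains no head vertex of another gadget.* Selectors of different gadgets are nonadjacent, so the distance to such a vertex is at least $2r+2>s$.
2. *$S$ meets at most two heads of $Q_i$.* If $s$ is odd, deleting the selector disconnects one broom. If $s$ is even, it leaves two brooms with disjoint bases, and their heads are at distance at least $2r+1>s$.
3. *$S$ avoids $L$.* A path from the head needs $r$ edges to reach a selector and at least $r$ more to reach its first center. It can enter $L$ only from a center serving the ballast color. When $s$ is odd, the first center does not serve that color. In either case the path has length at least $s+1$.

Hence $|S|\le2M+\Lambda+n_0\le\theta^*$ by (7).

The face induced by (5) is the convex hull of the feasible points $(\theta,x)$, with $x$ binary, that satisfy it with equality. We have shown that their projections onto $(x_{p_{i1}})_{i\in[N]}$ are exactly the binary solutions of $A\xi=\beta$. □

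### A.4. Proofs of Theorems 2 and 3

We use two published results.

- The correlation polytope $\operatorname{conv}\{\eta\eta^\top\mid\eta\in\{0,1\}^\nu\}$ has extension complexity at least $1.5^\nu$ (Kaibel and Weltge 2015).
- Under the ETH, the existence of a $q$-vertex clique in a $\nu$-vertex graph cannot be decided in time $f(q)\nu^{o(q)}$ for any computable $f$ (Chen et al. 2006).

Let $q\ge2$, $g\ge1$, and $\mathcal R\subseteq\{0,\dots,2^g-1\}^2$. Introduce binary variables $\eta_{ie}$ for $i\in[q]$ and $0\le e<g$, and $\zeta_{ijab}$ for $i<j$ and $(a,b)\in\mathcal R$. For each pair $i<j$, impose

$$\begin{aligned}\sum_{a,b}\zeta_{ijab}&=1,\\ \sum_{a,b}a\,\zeta_{ijab}+\sum_e2^e\eta_{ie}&=2^g-1,\\ \sum_{a,b}b\,\zeta_{ijab}+\sum_e2^e\eta_{je}&=2^g-1.\end{aligned}\tag{8}$$

Put $a_i=2^g-1-\sum_e2^e\eta_{ie}$. The solutions correspond bijectively to the tuples $(a_1,\dots,a_q)$ with $(a_i,a_j)\in\mathcal R$ for all $i<j$. In a solution, $\zeta_{ijab}=1$ exactly when $(a,b)=(a_i,a_j)$.

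System (8) has $2m\le3q^2$ and $N\le q^24^g$, and we may take $W=8^g$. Theorem 1 therefore gives a graph with $n\le(3q^432^g)^d$.

*Theorem 2.* Let $\mathcal R$ contain all pairs, so that $\eta$ ranges over $\{0,1\}^{qg}$. Any product of two coordinates of $\eta$ is determined by some pair $(a_i,a_j)$, and hence is a linear function of $\zeta$. So a face of $\mathcal P(G)$ maps linearly onto the correlation polytope with $\nu=qg$.

Whenever $2^g\ge3q^4$, we have $n\le2^{6dg}$, and thus

$$\operatorname{xc}(\mathcal P(G))\ge1.5^{qg}\ge n^{q/(12d)}.$$

Letting $g$ grow gives infinitely many such graphs. For a large target treewidth $k$, put $k_0=k-28$ and

$$q=\bigl\lfloor2^{c^{k_0-1}/(32\sqrt{k_0})}\bigr\rfloor.$$

Since $8\lceil\log(2m)\rceil\le16\log q+24$, condition (4) holds for $k_0$. Finally, $q/(12d)\ge2^{\gamma c^k/\sqrt k}$ for a suitable constant $\gamma>0$ and all large $k$.

*Theorem 3(i).* Given a graph on $\nu\ge q$ vertices, take $g=\lceil\log\nu\rceil$ and let $\mathcal R$ be its adjacency relation. Then $n=\nu^{O(1)}$, and a $q$-vertex clique exists if and only if $z_{s,\alpha}(G)\le\theta^*+\alpha N$.

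Let $k-28$ be the least positive integer satisfying (4). Then $G$ has treewidth at most $k$, and minimality gives

$$c^k/\sqrt k=O(\log q).\tag{9}$$

For small enough $\gamma$, we get $2^{\gamma c^k/\sqrt k}\le\sqrt q$. The supposed algorithm would decide the clique problem in time $f'(q)\nu^{O(\sqrt q)}$ for a computable $f'$, contradicting the ETH.

*Theorem 3(ii).* The same reduction runs in polynomial time when $q$ is part of the input. Since $q\le N\le n$, equation (9) gives $k\le\kappa(n)+O(1)$. Add isolated vertices until there are $n^j$ vertices, for a sufficiently large constant $j$. This leaves the argument in A.3 unchanged, and $\kappa(n^j)\ge\kappa(n)+\log_cj\ge k$. □

### A.5. Proof of Lemma 2

For $s=2$, each $\Gamma(\mathcal U)$ is the intersection of $\mathcal K(\delta)$ with an upward-closed subset of $\{1,2\}^Y$. Hansel (1966) proved that a $j$-dimensional Boolean cube has at most $3^{\binom{j}{\lfloor j/2\rfloor}}$ such subsets. This gives the stated bound.

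For general $s$, replace $\mathcal U$ by an inclusionwise minimal subset $\{u^1,\dots,u^\mu\}$ with the same image under $\Gamma$. We will show that

$$\mu\le c^{|Y|}(1+s^3|Y|)^{s^2}.\tag{10}$$

This suffices, because $[s]^Y$ has at most $(s^{|Y|}+1)^j$ subsets of size at most $j$.

*Step 1: choosing representatives.* By minimality, for each $i$ some $v^i\in\mathcal K(\delta)$ clashes with $u^i$ and with no other $u^j$. Let $\psi^i_y$ be the integer closest to $r$ in the nonempty interval $[s+1-v^i_y,\ u^i_y]$. Then

$$\psi^i_y<r\ \Rightarrow\ u^i_y=\psi^i_y,\qquad\quad \psi^i_y>r\ \Rightarrow\ v^i_y=s+1-\psi^i_y.\tag{11}$$

If $\psi^i=\psi^j$, then $s+1-v^i_y\le u^j_y$ for all $y$. So $v^i$ clashes with $u^j$, and $i=j$. The vectors $\psi^i$ are therefore distinct.

*Step 2: forbidden patterns.* Call a pair $a<b$ in $[s]$ *wide* if $b-a>R$. A wide pair satisfies $2a<b-a$ or $2(s+1-b)<b-a$. Otherwise

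$$s+1=a+(b-a)+(s+1-b)\ge(b-a)+2\lceil(b-a)/2\rceil,$$

contradicting the maximality of $R$.

We claim that for a wide pair, the vectors $\psi^i$ cannot show all of the patterns $(a,a)$, $(a,b)$, and $(b,b)$ on two coordinates $y,y'$.

- Suppose $2a<b-a$. Then $a<s/3\le r$. By (11) and Definition 2, applied to the vectors $u^i$, pattern $(a,a)$ forces $\delta(y,y')\le2a$. Pattern $(a,b)$ forces $\delta(y,y')\ge b-a$, a contradiction.
- Suppose $2(s+1-b)<b-a$. Then $b>2s/3+1>r$. Using the vectors $v^i$, pattern $(b,b)$ forces $\delta(y,y')\le2(s+1-b)$. Pattern $(a,b)$ again forces $\delta(y,y')\ge b-a$, a contradiction.

*Step 3: counting.* For a nonempty $\Psi\subseteq[s]^j$, let $D_{ab}(\Psi)$ be the largest size of a coordinate set on which $\Psi$ shows every pattern over $\{a,b\}$. Let $D(\Psi)$ be the sum of these numbers over all wide pairs. We prove by induction on $j$ that

$$|\Psi|\le c^j(1+s^3j)^{D(\Psi)}.$$

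The case $j=0$ is trivial. For $j\ge1$, let $\Psi'$ be the projection of $\Psi$ onto the first $j-1$ coordinates. Let $\Psi_{ab}\subseteq\Psi'$ contain the vectors that extend within $\Psi$ by both $a$ and $b$. Any $c+1$ distinct values contain a wide pair, so

$$|\Psi|\le c|\Psi'|+s\sum_{a<b\text{ wide}}|\Psi_{ab}|.$$

Write $D=D(\Psi)$ and $x=1+s^3(j-1)$. We have $D(\Psi')\le D$. For nonempty $\Psi_{ab}$ we have $D(\Psi_{ab})\le D-1$, since $D_{ab}$ drops and no other summand increases. If $D=0$, every $\Psi_{ab}$ in the sum is empty and the claim follows. Otherwise,

$$|\Psi|\le c^jx^D+s^3c^{j-1}x^{D-1}\le c^j(x+s^3)^D.$$

By Step 2, the family $\{\psi^1,\dots,\psi^\mu\}$, if nonempty, has $D\le s^2$. This proves (10). □

### A.6. Proof of Lemma 3

A *context* is a set $Y\subseteq\partial X$ together with an integer metric $\delta$ on $Y$ whose values are at most $s$. For $S\subseteq X$, add to $G[S\cup Y]$ an edge of length $\delta(y,y')$ between every two vertices of $Y$. Let $d_S$ be the distance in this weighted graph.

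We say that $S$ *fits* the context if $d_S\le s$ everywhere and $d_S=\delta$ on $Y$. In that case, each $a\in S$ has a vector $u(a)=(d_S(a,y))_{y\in Y}$ in $\mathcal K(\delta)$. The corresponding *state* is

$$\bigl(Y,\ \delta,\ \Delta,\ \Gamma(\{u(a)\mid a\in S\})\bigr),$$

where $\Delta(y,y')=\min\{s+1,\operatorname{dist}_{G[S\cup Y]}(y,y')\}$. Let $\Sigma(S)$ contain the states of all contexts that $S$ fits.

There are $2^{O(k^2)}$ triples $(Y,\delta,\Delta)$, so Lemma 2 bounds the number of states by $\Phi(k)$. Shortest-path computations and enumeration of $[s]^Y$ give $\Sigma(S)$ in the stated time.

Now suppose $S\cup S'$ is an $s$-club. Take $Y=S'\cap\partial X$, and let $\delta$ be the distance in $G[S\cup S']$ restricted to $Y$. Because $Y$ separates $S$ from $S'\setminus Y$, the function $d_S$ agrees on $S\cup Y$ with the distance in $G[S\cup S']$. Hence $S$ fits this context. Let $\sigma$ be its state, and suppose $\sigma\in\Sigma(S_0)$.

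Distances between vertices of $S'$ are the same in $G[S\cup S']$ and $G[S_0\cup S']$. To see this, take a path of length at most $s$ between two such vertices in either graph. Each excursion into $X$ joins two vertices of $Y$. As the matrices $\Delta$ agree, it can be replaced by a path in the other graph that is no longer.

In particular, $\delta$ is also the distance on $Y$ in $G[S_0\cup S']$. So $d_{S_0}$ gives the true distances on $S_0\cup Y$, and these are at most $s$.

It remains to consider $a\in S_0$ and $b\in S'\setminus Y$. The vector $v$ of distances from $b$ to $Y$ is the same in both graphs and belongs to $\mathcal K(\delta)$. Since $S\cup S'$ is an $s$-club, $v$ clashes with no vector arising from $S$. The last components of the states agree, so $v$ does not clash with $u(a)$. Hence $u(a)_y+v_y\le s$ for some $y\in Y$, as required. □

### A.7. Proof of Theorem 4

A tree decomposition of width at most $k$ can be found in time $2^{O(k^3)}n$ (Bodlaender 1996). Root it, and assign each vertex to the highest bag containing it.

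Working upward, build the set of vertices assigned to each subtree. First merge the nonempty sets of its children one at a time, and then add the vertices assigned to its top bag one at a time. The boundary of each resulting set lies in that bag. This gives a binary tree of vertex sets with root $V$ and singleton leaves. Every internal node $X$ is the disjoint union of its children $X_1,X_2$ and satisfies $|\partial X|\le k+1$. Write $\Phi=\Phi(k)$.

*Part (i).* For $T\subseteq X$, call a family of subsets of $X\setminus T$ *representative* if it has the following property. Whenever $S\subseteq X\setminus T$, $S'\subseteq V\setminus X$, and $S\cup S'$ is an $s$-club, some member $S_0$ has $|S_0|\ge|S|$ and makes $S_0\cup S'$ an $s$-club.

We compute such families $\mathcal F(X,T)$ from the leaves upward. At a leaf, keep all subsets of $X\setminus T$. At an internal node, form all unions of a member of $\mathcal F(X_1,T\cap X_1)$ and a member of $\mathcal F(X_2,T\cap X_2)$. Two successive replacements show that these unions are representative. For each state that occurs, keep one largest union having that state.

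By Lemma 3, the result is representative and has at most $\Phi$ members. At the root it contains a maximum $s$-club of $G\setminus T$. The total time is $(n\Phi)^{O(1)}$.

*Part (ii).* Call $T_1,T_2\subseteq X$ *equivalent at $X$* if

$$\bar\omega_s(G\setminus(T_1\cup T'))=\bar\omega_s(G\setminus(T_2\cup T'))\qquad\forall T'\subseteq V\setminus X.$$

Replacing the two parts of a set one after the other shows that its class at $X$ is determined by the classes of its parts at $X_1$ and $X_2$.

At an internal node, the *profile* of $T$ records, for each state, the largest size of a member of $\mathcal F(X,T)$ having that state, or $-\infty$ if there is none. There are at most $(n+2)^\Phi$ profiles, and each is computed as in part (i).

Equal profiles imply equivalence. Indeed, $G\setminus(T_1\cup T')$ has a maximum $s$-club $S\cup S'$ with $S\in\mathcal F(X,T_1)$ and $S'\subseteq V\setminus X$. Take the state $\sigma$ given by Lemma 3. Some $S_0\subseteq X\setminus T_2$ has this state and satisfies $|S_0|\ge|S|$. Then $S_0\cup S'$ is an $s$-club of $G\setminus(T_2\cup T')$. The reverse inequality follows by symmetry.

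Now keep both deletion sets at each leaf. At an internal node, form all unions of sets kept at the two children, and keep one smallest union for each profile. By induction, every subset of $X$ is equivalent to a kept set of no larger cardinality. Evaluating the sets kept at the root solves (1). The total time is $n^{O(\Phi)}$.

*Part (iii).* At a leaf $\{v\}$, treat $\{v\}$ and $\emptyset$ as separate classes, with *masses* $x_v$ and $1-x_v$. For each internal node $X$, introduce a variable $\phi_{Xij}\ge0$ for every class $i$ at $X_1$ and class $j$ at $X_2$. The mass of a class at $X$ is the sum of $\phi_{Xij}$ over the pairs $(i,j)$ that produce it.

Require $\sum_j\phi_{Xij}$ to equal the mass of $i$ at $X_1$, and $\sum_i\phi_{Xij}$ to equal the mass of $j$ at $X_2$. All sets $T$ in a class at the root have the same value $\bar\omega_s(G\setminus T)$. Require $\theta$ to be at least the mass-weighted sum of these values. This system has at most $n(n+2)^{2\Phi}+1$ inequalities.

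Every feasible point with binary $x$ extends to a solution: put unit mass on the class of $T^x\cap X$ at each node. By convexity, so does every point of $\mathcal P(G)$.

Conversely, given a solution, we construct at each node a random set $T_X\subseteq X$ whose class is distributed according to the masses and which satisfies $\Pr(v\in T_X)=x_v$ for $v\in X$. This is immediate at a leaf. At an internal node, draw $(i,j)$ with probability $\phi_{Xij}$. Then draw $T_{X_1}$ and $T_{X_2}$ conditioned on classes $i$ and $j$, and take their union. The marginal equations preserve the distributions of both parts.

At the root, $x$ is the expected incidence vector of $T_V$, and $\theta\ge\mathbb E\,\bar\omega_s(G\setminus T_V)$. Hence $(\theta,x)\in\mathcal P(G)$. □

### A.8. Proof of Corollary 1

(i) In both ranges $\log\Phi(k)=o(\log n)$. Theorem 4(ii) therefore gives time $2^{n^{o(1)}}$. A polynomial-time reduction from 3-SAT to either restriction would contradict the ETH.

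(ii) For $s=2$ and $k\le\kappa(n)$, we have $2^k/\sqrt k=O(\log n)$, so $\Phi(k)=n^{O(1)}$. By Theorem 4(i), a maximum 2-club of any $G\setminus T$ can be found in polynomial time. A deletion set is thus a certificate that can be checked in polynomial time, and the decision problem lies in NP. It is NP-hard by the reduction in Theorem 3(ii). □
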